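# The Superlinear Starting Points of the Basic Trust-Region Method near a Generic Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the starting points near a nonsingular local minimizer in $\mathbb R^n$, $n\ge2$, from which the Basic Trust-Region Algorithm with exact Hessians and Cauchy points converges superlinearly. Suppose that the objective is $C^4$, that its Hessian at the minimizer has simple eigenvalues, and that its third derivative along each eigenvector is nonzero. Then these points form a continuum of Lipschitz curves, one for each infinite path of an explicit graph that depends only on $n$. The orders of convergence fill the interval $[3/2,2]$. The number of $\delta$-balls needed to cover the set has exact order $\delta^{-1}(\log(1/\delta))^{\nu}$, where $\nu$ depends only on $n$ and $\nu\approx1.174$ in the plane. Under analogous assumptions, we also treat objectives whose first nonquadratic term has higher degree.

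**Keywords** Basic trust-region method · Cauchy point · Superlinear convergence · Order of convergence · Symbolic dynamics

**Mathematics Subject Classification** 90C30 · 65K05 · 37B10

## 1 Introduction

The Cauchy point is the simplest step used in trust-region methods [1]. Muoi and Yen [2] proved that the Basic Trust-Region Algorithm (BTR Algorithm) with this step is locally stable and R-linearly convergent near a nonsingular local minimizer. Rebjock and Boumal [3] obtained linear convergence near nonisolated minimizers under a Polyak–Łojasiewicz condition.

These results bound the error from above. We ask from which starting points the algorithm does better than any linear rate, and how fast it is then.

For a strictly convex quadratic, the algorithm is locally the steepest descent method, and the answer is classical. The method terminates in one step if the initial error is an eigenvector of the Hessian, and otherwise it is no faster than linear; see Akaike [4] and Forsythe [5]. The possible linear rates are studied in [6, 7]. One might therefore expect a generic cubic term to bend the $n$ eigenvector axes into $n$ curves of fast starting points.

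We will show that it creates uncountably many curves instead. Close to an axis, a Cauchy step makes two errors along that axis. One is the error of Newton's method, and the other comes from the tilt of the gradient. When they cancel, the next iterate lies close to a *different* axis. A superlinear sequence can thus stay with an axis, with order $2$, or switch to another one, with order $3/2$. Under the assumptions in the abstract, we find all admissible sequences of such moves and prove that each occurs on exactly one curve. We then obtain the set of orders and the exact growth of the covering numbers.

The closest results we know concern other iterations. Yamagishi [8] constructed Cantor families of stable curves at indeterminacy points of rational maps. Leite, Saldanha and Tomei [9] found a family of arcs, indexed by sign sequences, on which the QR iteration with Wilkinson's shift loses cubic convergence. We know of no such description for a trust-region or gradient method. Our proofs use the classical monotonicity of the steepest descent rate [6, Sect. 2.4], Shilnikov's idea of solving for orbits in cross form [10], and a counting argument familiar from graph-directed constructions [11].

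Section 2 describes the algorithm, the assumptions and the graph, with two examples. Section 3 proves the classification and the covering estimate. Section 4 contains concluding remarks.

## 2 The Basic Trust-Region Algorithm and Its Graph

Consider the minimization of a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$, where $n\ge2$. We use the algorithm in the form studied in [2].

**The BTR Algorithm.**

**Step 0.** Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. Set $k=0$.

**Step 1.** Put $g_k=\nabla f(x_k)$. If $g_k=0$, all later iterates equal $x_k$. Otherwise, let $\varphi_k$ be the second-order Taylor polynomial of $f$ at $x_k$.

**Step 2.** Let the Cauchy point $x_k^C$ minimize $\varphi_k$ on $\{x_k-tg_k:0\le t\le\Delta_k/\|g_k\|\}$.

**Step 3.** Compute
$$\rho_k=\frac{f(x_k)-f(x_k^C)}{\varphi_k(x_k)-\varphi_k(x_k^C)}.$$
Set $x_{k+1}=x_k^C$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

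**Step 4.** Choose $\Delta_{k+1}$ in $[\Delta_k,\infty)$, $[\gamma_1\Delta_k,\Delta_k]$ or $[\gamma_1\Delta_k,\gamma_2\Delta_k]$, according as $\rho_k\ge\eta_2$, $\eta_1\le\rho_k<\eta_2$ or $\rho_k<\eta_1$. Increase $k$ and return to Step 1.

We place the minimizer at the origin and make two assumptions.

**(A1)** $\nabla f(0)=0$, and $A=\nabla^2f(0)$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$, with orthonormal eigenvectors $e_1,\dots,e_n$.

**(A2)** For some integer $d\ge3$, the function $f$ is $C^{d+1}$ near $0$ and
$$f(x)=f(0)+\tfrac12\langle x,Ax\rangle+h(x)+O(\|x\|^{d+1}),$$
where $h$ is a homogeneous polynomial of degree $d$ with $h(e_i)\ne0$ for all $i$.

With $d=3$, these conditions hold for an open dense set of third-order Taylor polynomials at a nonsingular minimizer. The case $d=4$ plays the same role for even functions.

We write $m=d-2$, $[v]_i=\langle v,e_i\rangle$ and $|v|=\langle v,Av\rangle^{1/2}$. The symbol $\asymp$ means that the ratio of two quantities lies between positive constants.

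A *half-axis* is a pair $a=(i,\varepsilon)$ with $\varepsilon=\pm1$; it represents the direction $\varepsilon e_i$. Put $\kappa(a)=\operatorname{sign}h(\varepsilon e_i)$. The directed graph $\mathcal G$ has the $2n$ half-axes as vertices. The edges leaving $a=(i,\varepsilon)$ are:

- one *stay*, to $(i,\kappa(a)\varepsilon)$, of weight $d-1$;
- a *switch*, of weight $d/2$, to each $(j,\varepsilon')$ such that $\kappa(a)(i-j)>0$.

Thus, switches lead to smaller eigenvalues where $h>0$, and to larger eigenvalues where $h<0$. If $d$ is odd, we orient the eigenvectors so that $h(e_i)>0$. Then $\kappa(i,\varepsilon)=\varepsilon$, and $\mathcal G$ depends only on $n$ and $d$.

An *itinerary* is an infinite path $\mathbf a=(a_0,a_1,\dots)$ in $\mathcal G$. We denote the weight of the edge $a\to b$ by $p_{ab}$ and put
$$p_k=p_{a_ka_{k+1}},\qquad P_0=1,\qquad P_N=p_0\cdots p_{N-1}.$$
The number $P_N$ is the *weight* of the finite path $(a_0,\dots,a_N)$.

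The following condition is automatic when $d$ is odd.

**(R)** There are half-axes $a_-=(i,\varepsilon)$ and $a_+=(j,\varepsilon')$ with $i<j$, $\kappa(a_-)=-1$ and $\kappa(a_+)=1$.

Let $Q(s)$ be the matrix with entry $p_{ab}^{-s}$ for each edge $a\to b$, and zeros elsewhere. Under (R), there is a unique $\nu>0$ such that $Q(\nu)$ has spectral radius $1$; see Lemma 3.4.

*Example 2.1* Add a cubic term to the quadratic of [2, Example 2.1]:
$$f(\xi_1,\xi_2)=\xi_1^2+2\xi_2^2+\xi_1^3+\xi_2^3.$$
Write $i^\pm$ for $(i,\pm1)$. The stays are $1^\pm\to1^+$ and $2^\pm\to2^+$. The switches are $1^-\to2^\pm$ and $2^+\to1^\pm$. There are three paths of first return to $2^+$, namely $2^+2^+$, $2^+1^-2^+$ and $2^+1^-2^-2^+$. Hence
$$2^{-\nu}+(9/4)^{-\nu}+(9/2)^{-\nu}=1,\qquad \nu\approx1.174.$$
Every planar problem satisfying (A1) and (A2) with $d=3$ has this graph.

*Example 2.2* Let $f(\xi_1,\xi_2)=\xi_1^2+2\xi_2^2\pm\xi_1^4+\xi_2^4$. With the plus sign, (R) fails. With the minus sign, (R) holds, and each vertex has one outgoing stay and two outgoing switches. In that case, $3^{-\nu}+2\cdot2^{-\nu}=1$, so $\nu\approx1.365$.

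## 3 Superlinear Starting Points

Assumptions (A1) and (A2) are in force until the end of the proof of Theorem 3.2.

**Definition 3.1** A point $x_0$ is *superlinear* if the sequence generated from it satisfies $\|x_k\|^{1/k}\to0$. If no iterate is zero, its *order* is
$$\lim_{k\to\infty}\big(\log(1/\|x_k\|)\big)^{1/k},$$
whenever this limit exists.

For small $x\ne0$, put
$$T(x)=x-\frac{\|\nabla f(x)\|^2}{\langle\nabla f(x),\nabla^2f(x)\nabla f(x)\rangle}\nabla f(x).$$
The corresponding map for the quadratic part of $f$ is
$$T_0(x)=x-t_0(x)Ax,\qquad t_0(x)=\frac{\|Ax\|^2}{\langle Ax,A^2x\rangle}.$$
Set $T(0)=T_0(0)=0$. The map $T_0$ is homogeneous of degree one and analytic away from $0$.

**Lemma 3.1** *For real $r$ near $0$ and $u$ near the unit sphere,*
$$T(ru)=r\big(T_0(u)+r^m\mathcal R(r,u)\big),\tag{1}$$
*where $\mathcal R$ is $C^1$ and*
$$[\mathcal R(0,e_i)]_i=\mu_i:=d(d-2)h(e_i)/\lambda_i.$$
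*Moreover, there are $c<1$ and an ellipsoid $U_0=\{x:|x|<\delta_0\}$ on which $T$ is Lipschitz and $|T(x)|\le c|x|$. For $x_0\in U_0$, the BTR Algorithm generates $x_k=T^k(x_0)$, whatever choices are made in Step 4.*

*Proof* Taylor's formula with integral remainder gives
$$G:=\nabla f(ru)/r=Au+r^mG_1(r,u),\qquad H:=\nabla^2f(ru)=A+r^mH_1(r,u).$$
Here $G_1,H_1$ are $C^1$, with $G_1(0,u)=\nabla h(u)$ and $H_1(0,u)=\nabla^2h(u)$. The expression
$$T(ru)/r=u-\frac{\|G\|^2}{\langle G,HG\rangle}G$$
is smooth in $(u,G,H)$. Integrating its derivative along the segment from $(u,Au,A)$ to $(u,G,H)$ proves (1).

At $u=e_i$, Euler's identity and $Ae_i=\lambda_ie_i$ give
$$[G]_i=\lambda_i+d\,h(e_i)r^m+o(r^m),\qquad \frac{\langle G,HG\rangle}{\|G\|^2}=\lambda_i+d(d-1)h(e_i)r^m+o(r^m).$$
This yields the value of $\mu_i$.

By (1), the derivative of $T$ is bounded on a punctured neighborhood of $0$, and $T$ is continuous at $0$. Hence $T$ is Lipschitz on a small ellipsoid. An exact steepest descent step strictly decreases $|x|$, so $\max_{|u|=1}|T_0(u)|<1$. Together with (1), this gives $|T(x)|\le c|x|$ near $0$.

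Finally, the step from $x$ to $T(x)$ has length $O(\|x\|)$, which is below $\Delta_0$ near $0$. Its predicted decrease is comparable to $\|x\|^2$, while the model error is $O(\|x\|^3)$. After shrinking $U_0$, induction therefore gives $x_k^C=T(x_k)$, $\rho_k\ge\eta_2$ and $\Delta_{k+1}\ge\Delta_k$, as long as $x_k\ne0$. This is the reduction used in the proof of [2, Theorem 3.1]. □

The next auxiliary result locates the superlinear points. It is the classical monotonicity argument with an error term.

**Lemma 3.2** *For every $x_0\in U_0$, the sequence $\|x_k\|^{1/k}$ has a limit in $[0,1)$. There is $M_0$ such that every superlinear $x\in U_0$ satisfies, for some $i$,*
$$\|x-[x]_ie_i\|\le M_0\|x\|^{1+m/2}.\tag{2}$$

*Proof* Put $q(x)=|T_0(x)|/|x|$ and $q(0)=0$. Suppose that $y=T_0(x)\ne0$. Since $\langle Ax,Ay\rangle=0$,
$$\langle Ax,T_0(y)\rangle=\langle Ax,y\rangle=|y|^2.$$
The Cauchy–Schwarz inequality gives $q(y)\ge q(x)$.

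By (1), $|T(x)-y|\le L|x|^{1+m}$ on $U_0$, for some $L$. If $y$ and $T(x)$ are nonzero, their normalizations in the norm $|\cdot|$ differ by at most $2L|x|^m/q(x)$. As $q$ is Lipschitz on the unit sphere of this norm, there is $L'\ge L$ such that
$$q(x)q(T(x))\ge q(x)^2-L'|x|^m.$$
This inequality is trivial if $y=0$. It also holds if $T(x)=0$, because then $q(x)^2\le q(x)\le L|x|^m$. Consequently,
$$q(T(x))^2\ge2q(x)q(T(x))-q(x)^2\ge q(x)^2-2L'|x|^m.$$

Since $|x_k|\le c^k|x_0|$, these errors are summable along the sequence. Thus $q(x_k)$ has a limit $q_\infty<1$, and
$$q(x_0)^2\le q_\infty^2+\frac{2L'}{1-c^m}|x_0|^m.\tag{3}$$
If some iterate is zero, then $q_\infty=0$. Otherwise, $|x_{k+1}|/|x_k|\to q_\infty$. In both cases, $\|x_k\|^{1/k}\to q_\infty$.

For a superlinear $x\ne0$, inequality (3) gives $\|T_0(x)\|\le C\|x\|^{1+m/2}$, with $C$ independent of $x$. Choose $\lambda_i$ nearest to $1/t_0(x)$. For $l\ne i$,
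$$|1-t_0(x)\lambda_l|\ge\frac{\min_j(\lambda_{j+1}-\lambda_j)}{2\lambda_n}.$$
Since $[T_0(x)]_l=(1-t_0(x)\lambda_l)[x]_l$, we obtain (2). □

We now introduce coordinates on the regions described by (2). For $l\ne i$, let
$$b_{il}=1-\lambda_l/\lambda_i,\qquad c_{il}=\lambda_l^2(\lambda_l-\lambda_i)/\lambda_i^3.$$
Fix $M$ larger than $2M_0$ and all the numbers $|\mu_i/c_{il}|^{1/2}$. Put $B_i=\{w\in e_i^\perp:\|w\|\le M\}$. For $a=(i,\varepsilon)$, define
$$X_a(\tau,w)=\varepsilon\tau^4(e_i+\tau^{2m}w).$$
The *horn* $\mathcal H_a$ is the image of $(0,\bar\tau]\times B_i$ under $X_a$.

We take $\bar\tau<1$ so small that the horns lie in $U_0$ and $M\bar\tau^{2m}\le1/2$. Comparing the dominant coordinates then gives
$$\|X_a(\tau,w)-X_b(\tilde\tau,\tilde w)\|\ge\tfrac12\max\{\tau,\tilde\tau\}^4\qquad(a\ne b).\tag{4}$$
In particular, the horns are disjoint.

**Lemma 3.3** *If $\bar\tau$ is small enough, then $T$ does not vanish on the horns, and the following holds. For each edge from $a=(i,\varepsilon)$ to $b=(j,\varepsilon')$, there are $C^1$ maps*
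$$W_{ab}:[0,\bar\tau]\times B_j\to B_i,\qquad Z_{ab}:[0,\bar\tau]\times B_j\to(0,\infty),$$
*with $\partial W_{ab}/\partial w'=O(\tau)$. For arbitrary half-axes $a,b$ and $\tau,\tau'\in(0,\bar\tau]$, the equation*
$$T(X_a(\tau,w))=X_b(\tau',w'),\qquad w\in B_i,\ w'\in B_j,\tag{5}$$
*holds if and only if $a\to b$ is an edge and*
$$w=W_{ab}(\tau,w'),\qquad \tau'=\Theta_{ab}(\tau,w'):=\tau^{p_{ab}}Z_{ab}(\tau,w').\tag{6}$$

*Proof* For small $\theta\in e_i^\perp$, expansion of $t_0(e_i+\theta)$ gives
$$[T_0(e_i+\theta)]_i=\sum_{l\ne i}c_{il}[\theta]_l^2+O(\|\theta\|^4),\qquad [T_0(e_i+\theta)]_l=b_{il}[\theta]_l+O(\|\theta\|^3).$$
Apply (1) with $r=\varepsilon\tau^4$ and $u=e_i+\tau^{2m}w$. As $T_0$ is analytic near $e_i$, we obtain
$$T(X_a(\tau,w))=\varepsilon\big(\tau^{4+4m}\Phi(\tau,w)e_i+\tau^{4+2m}\Psi(\tau,w)\big),\tag{7}$$
where $\Psi$ takes values in $e_i^\perp$. Both $\Phi$ and $\Psi$ are $C^1$ across $\tau=0$, and
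$$\Phi(0,w)=\sum_{l\ne i}c_{il}[w]_l^2+\kappa(a)|\mu_i|,\qquad [\Psi(0,w)]_l=b_{il}[w]_l.\tag{8}$$
The two functions in (8) have no common zero. By compactness, $T\ne0$ on the horns when $\bar\tau$ is small.

*Case $j=i$.* Write $\tau'=\tau^{1+m}z$. By (7), equation (5) becomes
$$\varepsilon\varepsilon'\Phi=z^4,\qquad \varepsilon\varepsilon'\Psi=\tau^{4m+2m^2}z^{4+2m}w'.\tag{9}$$
At $\tau=0$, this says that $w=0$ and $z^4=\varepsilon\varepsilon'\kappa(a)|\mu_i|$. A solution with $z\ge0$ exists exactly when $\varepsilon'=\kappa(a)\varepsilon$. It is unique and has $z>0$. The Jacobian in $(w,z)$ is triangular there, with diagonal entries $\pm b_{il}$ and $\pm4z^3$.

*Case $j\ne i$.* Write $\tau'=\tau^{1+m/2}z$. Now (5) becomes
$$\begin{aligned}\varepsilon\varepsilon'[\Psi]_l&=\tau^{2m+m^2}z^{4+2m}[w']_l\qquad(l\ne i,j),\\ \varepsilon\varepsilon'\Phi&=\tau^{m^2}z^{4+2m}[w']_i,\\ \varepsilon\varepsilon'[\Psi]_j&=z^4.\end{aligned}\tag{10}$$
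At $\tau=0$, this says that $[w]_l=0$ for $l\ne i,j$, and
$$c_{ij}[w]_j^2=-\kappa(a)|\mu_i|,\qquad z^4=\varepsilon\varepsilon'b_{ij}[w]_j.$$
Since $c_{ij}$ has the sign of $j-i$, a solution exists exactly when $\kappa(a)(i-j)>0$. For each $\varepsilon'$, the last equation selects one of the two values of $[w]_j$ and a unique $z>0$. The Jacobian is again triangular, with nonzero diagonal entries $\pm b_{il}$, $\pm2c_{ij}[w]_j$ and $\pm4z^3$.

Thus, at $\tau=0$, the systems are independent of $w'$ and are solvable precisely for the edges of $\mathcal G$. Each solution is nondegenerate and has $\|w\|<M$.

In both systems, $z^4\le|\Phi|+\|\Psi\|$, so all solutions with $w\in B_i$ and $z\ge0$ lie in a fixed compact set. As $\tau\to0$, they approach the solution set at $\tau=0$, uniformly in $w'\in B_j$. For a nonedge, there is consequently no solution when $\tau$ is small. For an edge, the implicit function theorem gives exactly one solution $(W_{ab},Z_{ab})$, which is $C^1$ in $(\tau,w')$.

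Finally, $w'$ enters (9) and (10) only with a factor $O(\tau)$. Implicit differentiation gives $\partial W_{ab}/\partial w'=O(\tau)$. □

We also need some properties of the graph. For $R>1$, let $\mathcal P(R)$ be the set of finite paths with $P_{N-1}<R\le P_N$. Each itinerary has exactly one initial segment in $\mathcal P(R)$, and every finite path extends to an itinerary.

**Lemma 3.4** *If* (R) *fails, every itinerary contains only finitely many switches. If* (R) *holds, there is a unique $\nu>0$ for which $Q(\nu)$ has spectral radius $1$, and $\#\mathcal P(R)\asymp R^\nu$.*

*Proof* A closed path containing a switch must leave its lowest axis upward and its highest axis downward. It therefore contains a pair $a_-,a_+$ as in (R). If (R) fails, each switch enters a new strongly connected component. This proves the first assertion.

Assume (R). The vertices of any such pair are joined by switches in both directions. Given two pairs, a negative vertex of least index is joined in both directions to both positive vertices. Hence all closed paths containing a switch lie in one strongly connected component $\mathcal G_0$.

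Each vertex has only one outgoing stay. Therefore, every other component is a single cycle of stays or contains no edge. Its block of $Q(s)$ has spectral radius below $1$ for $s>0$. The component $\mathcal G_0$ contains both the loop $a_+\to a_+$ and the cycle $a_+\to a_-\to a_+$. The spectral radius of its block exceeds $1$ at $s=0$, and decreases continuously and strictly to $0$. This defines $\nu$ uniquely.

Let $v$ be a positive eigenvector of the block of $Q(\nu)$ on $\mathcal G_0$, with eigenvalue $1$. The numbers $p_{ab}^{-\nu}v_b/v_a$ are the transition probabilities of a Markov chain. Given its initial vertex, a finite path has probability $P_N^{-\nu}v_{a_N}/v_{a_0}$.

For each initial vertex, the paths of $\mathcal P(R)$ inside $\mathcal G_0$ have total probability $1$. Each has weight between $R$ and $(d-1)R$. Their number is therefore comparable to $R^\nu$, which proves the lower bound.

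Every nontrivial path of weight at most $R$ belongs to $\mathcal P((3/2)^j)$ for some $j\ge1$ with $(3/2)^j\le R$. Summing over $j$ shows that $\mathcal G_0$ contains at most $CR^\nu$ paths of weight at most $R$. After enlarging $C$, this holds for all $R>0$.

A path avoiding $\mathcal G_0$ has fewer than $2n$ switches. The number of such paths of length $N$ is bounded by a polynomial in $N$, while their weights are at least $(3/2)^N$. Thus the sum $\Sigma$ of $P_N^{-\nu}$ over all these paths is finite.

Any path meeting $\mathcal G_0$ consists of a part in $\mathcal G_0$, preceded and followed by possibly empty parts outside it. The total number of paths of weight at most $R$ is hence at most
$$\big(C(1+\Sigma)^2+\Sigma\big)R^\nu.$$
Applying this bound with $(d-1)R$ completes the proof. □

We can now classify the superlinear points.

**Theorem 3.1** *Suppose that $n\ge2$ and that* (A1) *and* (A2) *hold. There are a neighborhood $U$ of $0$ and uniformly Lipschitz injective curves $\Gamma_{\mathbf a}:[0,\bar\tau]\to\mathbb R^n$, indexed by the itineraries of $\mathcal G$, with the following properties.*

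(i) *The curves start at $0$ and have no other common points. The curve $\Gamma_{\mathbf a}$ is tangent at $0$ to the half-axis $a_0$.*

(ii) *A point $x_0\in U$ is superlinear if and only if it lies on one of the curves. For every other $x_0\in U$, the limit of $\|x_k\|^{1/k}$ exists and lies in $(0,1)$.*

(iii) *If $x_0\ne0$ lies on $\Gamma_{\mathbf a}$, then $x_k\in\mathcal H_{a_k}$ for all $k$. In particular, the algorithm does not terminate. Moreover,*
$$\|x_{k+1}\|\asymp\|x_k\|^{p_k},\qquad \log(1/\|x_k\|)\asymp P_k.$$

(iv) *If* (R) *holds, in particular if $d$ is odd, there is a continuum of curves, and the set of orders is exactly $[d/2,d-1]$. If* (R) *fails, there are at most countably many curves, and every nonzero superlinear point of $U$ has order $d-1$.*

*Proof* Since $p_{ab}\ge3/2$, Lemma 3.3 provides $K\ge1$ such that, for every edge,
$$\begin{aligned}\|W(\tau,w')-W(\tilde\tau,\tilde w')\|&\le K|\tau-\tilde\tau|+\omega\|w'-\tilde w'\|,\\ |\Theta(\tau,w')-\Theta(\tilde\tau,\tilde w')|&\le\omega\big(|\tau-\tilde\tau|+\|w'-\tilde w'\|\big),\end{aligned}\tag{11}$$
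where $\omega=K\max\{\tau,\tilde\tau\}^{1/2}$. Let $J$ bound all the functions $|\log Z_{ab}|$. Keeping $K$ and $J$ fixed, decrease $\bar\tau$ until
$$K\bar\tau^{1/2}\le\frac1{8K},\qquad \log(1/\bar\tau)\ge\max\{1,4J\}.\tag{12}$$
In particular, $0\le\Theta(\tau,w')\le\tau/8$.

Fix an itinerary, with $a_k=(i_k,\varepsilon_k)$, and fix $\tau_0\in[0,\bar\tau]$. Consider the equations
$$w_k=W_{a_ka_{k+1}}(\tau_k,w_{k+1}),\qquad \tau_{k+1}=\Theta_{a_ka_{k+1}}(\tau_k,w_{k+1})\qquad(k\ge0).\tag{13}$$
The unknowns are $w_k\in B_{i_k}$ for $k\ge0$ and $\tau_k\in[0,\bar\tau]$ for $k\ge1$. They form a complete metric space under
$$D=\max\Big\{\sup_{k\ge0}\|w_k-\tilde w_k\|,\ 2K\sup_{k\ge1}|\tau_k-\tilde\tau_k|\Big\}.$$

The right-hand sides of (13) map this space into itself. By (11) and (12), the images of two elements, with parameters $\tau_0$ and $\tilde\tau_0$, are at distance at most
$$\tfrac58\max\{D,\,2K|\tau_0-\tilde\tau_0|\}.$$
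Hence (13) has a unique solution, and this solution is $2K$-Lipschitz in $\tau_0$. Define
$$\Gamma_{\mathbf a}(\tau_0)=X_{a_0}(\tau_0,w_0(\tau_0)).$$
These curves are uniformly Lipschitz. The formula for $X_{a_0}$ shows that they are injective and have the asserted tangents.

If $\tau_0>0$, then all $\tau_k$ are positive. By Lemmas 3.1 and 3.3, the algorithm started at $\Gamma_{\mathbf a}(\tau_0)$ generates $x_k=X_{a_k}(\tau_k,w_k)$. Since the horns are disjoint, a nonzero starting point determines its itinerary. This proves (i).

Put $L_k=\log(1/\tau_k)$. By (6), $|L_{k+1}-p_kL_k|\le J$. Dividing by $P_{k+1}\ge(3/2)^{k+1}$ and summing gives $|L_k/P_k-L_0|\le2J$. Thus, by (12),
$$\tfrac12P_kL_0\le L_k\le\tfrac32P_kL_0.\tag{14}$$
Since $\|x_k\|\asymp\tau_k^4$, assertion (iii) follows. In particular, every point of every curve is superlinear.

For the converse, choose a smaller ellipsoid $U=\{x:|x|<\delta_1\}\subset U_0$. By (2) and $M>2M_0$, we can arrange that every nonzero superlinear point of $U$ lies in a horn. Let $x_0$ be such a point. All its iterates are superlinear points of $U$. As $T$ does not vanish on the horns, each iterate lies in a horn.

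By Lemma 3.3, these horns form an itinerary $\mathbf a$, and the coordinates of the iterates solve (13). Uniqueness gives $x_0=\Gamma_{\mathbf a}(\tau_0)$. The remaining statement in (ii) follows from Lemma 3.2.

By (iii), the order is $\lim P_k^{1/k}$ whenever this limit exists. It therefore belongs to $[d/2,d-1]$. Under (R), the closed paths $a_+\to a_+$ and $a_+\to a_-\to a_+$ can be concatenated arbitrarily. This gives a continuum of itineraries and realizes every limiting frequency $\vartheta\in[0,1]$ of switches. The corresponding order is
$$(d/2)^\vartheta(d-1)^{1-\vartheta}.$$
If (R) fails, Lemma 3.4 shows that every itinerary eventually consists of stays. It is then determined by a finite initial segment, and its order is $d-1$. This proves (iv). □

The graph also determines the size of the superlinear set.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the set $S$ of superlinear points in $U$ has Hausdorff dimension $1$. If* (R) *holds, the least number $\mathcal N(\delta)$ of balls of radius $\delta$ covering $S$ satisfies*
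$$\mathcal N(\delta)\asymp\frac1\delta\Big(\log\frac1\delta\Big)^{\nu}\qquad(\delta\to0).$$

*Proof* If (R) fails, $S$ contains an arc and is covered by countably many Lipschitz curves. Its dimension is then $1$. If (R) holds, the dimension follows from the covering estimate, which we now prove.

*Upper bound.* Let two itineraries agree at the indices $0,\dots,N$, where $N\ge1$. Consider their solutions of (13) with the same $\tau_0>0$. Put
$$D_k=\|w_k-\tilde w_k\|,\qquad \omega_k=K\max\{\tau_k,\tilde\tau_k\}^{1/2}.$$
The inequality $|\tau_k-\tilde\tau_k|\le D_k/(2K)$ holds for $k=0$. If it holds for some $k<N$, then (11) and (12) give
$$D_k\le2\omega_kD_{k+1},\qquad |\tau_{k+1}-\tilde\tau_{k+1}|\le2\omega_kD_{k+1}\le\frac{D_{k+1}}{2K}.$$
By induction, $D_0\le2M\prod_{k<N}(2\omega_k)$. Every factor is at most $1$. Keeping only the last factor and using (14), we obtain
$$\|\Gamma_{\mathbf a}(\tau_0)-\Gamma_{\tilde{\mathbf a}}(\tau_0)\|\le D_0\le4MK\exp\Big(-\frac{P_N}{4(d-1)}\Big).\tag{15}$$

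Take $R=4(d-1)\log(1/\delta)$, and select one itinerary extending each path in $\mathcal P(R)$. By (15), every curve lies within $4MK\delta$ of a selected curve. Each selected curve can be covered by $O(1/\delta)$ balls of radius $\delta$. Lemma 3.4 now gives a cover of $S$ by $O(\delta^{-1}R^\nu)$ balls of radius $O(\delta)$. Rescaling $\delta$ proves the upper bound.

*Lower bound.* Fix $\tau_*\in(0,\bar\tau]$ so small that every curve lies in $U$ for $\tau\le\tau_*$. For a large $R$, again select one itinerary for each path in $\mathcal P(R)$. Consider the arcs $\Gamma_{\mathbf a}([\tau_*/2,\tau_*])$ of the selected curves.

Take $x_0$ and $\tilde x_0$ on two different arcs, and let $k$ be the first index at which their itineraries differ. No path in $\mathcal P(R)$ is a proper initial segment of another. Hence $P_k\le(d-1)R$ and $k=O(\log R)$.

Let $\Lambda\ge1$ be a Lipschitz constant of $T$ on $U_0$. The points $x_k$ and $\tilde x_k$ lie in different horns, so (4) and (14) yield
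$$\|x_0-\tilde x_0\|\ge\Lambda^{-k}\|x_k-\tilde x_k\|\ge\tfrac12\Lambda^{-k}\tau_k^4\ge e^{-C_*R},$$
where $C_*$ is independent of $R$ and of the arcs.

Choose $R=C_*^{-1}\log(1/(3\delta))$. No ball of radius $\delta$ then meets two arcs. Each arc projects onto an interval of length $15\tau_*^4/16$ on its axis, so it requires at least a constant times $1/\delta$ balls. By Lemma 3.4, the number of arcs is comparable to $R^\nu$. This proves the lower bound. □

*Remark 3.1* For odd $d$, the exponent $\nu$ satisfies a scalar equation. Put $\alpha=(d-1)^{-\nu}$ and $\beta=(d/2)^{-\nu}$. Let $v\ge0$ be a nonzero fixed vector of $Q(\nu)$, and let $\Sigma_i=\sum_{j\le i}(v_j^++v_j^-)$. Then
$$v_i^+=\alpha v_i^++\beta\Sigma_{i-1},\qquad v_i^-=\alpha v_i^++\beta(\Sigma_n-\Sigma_i).$$
Eliminating $v_i^\pm$ gives
$$\Sigma_i=\chi\Sigma_{i-1}+\frac{\beta}{1+\beta}\Sigma_n,\qquad \chi=1+\frac{2\alpha\beta}{(1-\alpha)(1+\beta)}.$$
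Since $\Sigma_0=0$ and $\Sigma_n>0$, it follows that
$$\Big(1+\frac{2\alpha\beta}{(1-\alpha)(1+\beta)}\Big)^n=\frac{1+\alpha}{1-\alpha}.$$

*Remark 3.2* The orders below $d-1$ arise because the Cauchy point minimizes the model rather than $f$. To see this, consider a nonterminating sequence $x_{k+1}=x_k-t_kg_k$ produced by exact line search, and suppose that $\|x_{k+1}\|/\|x_k\|\to0$. Put
$$u_k=g_k/\|g_k\|,\qquad \sigma_k=\frac{\|g_{k+1}\|}{t_k\|g_k\|},$$
and let $\bar H_k$ be the average Hessian along the step. Then $\sigma_ku_{k+1}=u_k/t_k-\bar H_ku_k$ and $u_k\perp u_{k+1}$. Consequently, $1/t_k=\langle\bar H_ku_k,u_k\rangle\asymp1$, and
$$\sigma_{k+1}\ge-\langle\bar H_{k+1}u_{k+1},u_k\rangle\ge\sigma_k-\|\bar H_{k+1}-\bar H_k\|.$$
As $\sigma_k\to0$, summation gives $\sigma_k=O(\|x_k\|^m)$. Hence $\|x_{k+1}\|=O(\|x_k\|^{d-1})$.

The last example shows that neither nondegeneracy assumption can simply be omitted.

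*Example 3.1* For $f(\xi_1,\xi_2)=\xi_1^2+\xi_2^2+\xi_1^3+\xi_2^3$, the Hessian at $0$ has a double eigenvalue. Here $T_0=0$ and $T(x)=O(\|x\|^2)$, so every point near $0$ is superlinear.

For $f(\xi_1,\xi_2)=\xi_1^2+2\xi_2^2$, the eigenvalues are simple but there is no nonquadratic term. The superlinear points near $0$ are just those on the two axes, and the algorithm reaches $0$ from them in one step.

## 4 Conclusions

Under (A1) and (A2), the superlinear starting points of the BTR Algorithm with Cauchy points are locally classified by the paths of a finite graph. For a generic cubic term, the graph, the interval of orders $[3/2,2]$ and the covering exponent are independent of the objective and of the algorithm's parameters. For an even leading degree, the signs of the leading term on the eigenvectors decide whether the family of curves is countable or uncountable.

We have not classified the cases of repeated eigenvalues or of a leading term that vanishes on some eigenvector. It would be interesting to know what replaces the finite graph in those cases.
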